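# Convex Losses between Least Squares and Rank Regression: The Exact Efficiency Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Wang and Zou (2024, JASA) proposed a convex loss designed to combine the merits of least squares and Wilcoxon rank regression. We determine how far any convex loss can combine their efficiencies. Our results cover every convex function of the residual vector that is invariant to permutations and shifts, with no smoothness or additivity assumed. We first characterize the efficiencies that such losses can attain on any countable family of error densities with finite variance and information. We then prove that a single classical rank loss matches, simultaneously, all the worst-case guarantees that a given convex loss has against least squares and against rank estimators. Finally, we find the exact frontier between the guarantees against least squares and against Wilcoxon regression. It is an explicit curve joining the Chernoff–Savage point $(1,\pi/6)$ to the Hodges–Lehmann point $(108/125,1)$. One loss on the curve retains about 93.5% of the efficiency of the better of the two methods in the worst case, compared with 86.4% for Wilcoxon regression, and no convex loss retains more. The frontier carries over to sparse estimators with the strong oracle property.

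**Keywords:** Complete class, Convex loss, Efficiency, Least favorable density, Rank regression

# 1 Introduction

Much of robust regression consists of replacing the squared error by another convex function of the residuals. Examples include the Huber loss (Huber, 1964), rank dispersions (Jaeckel, 1972) and composite quantile losses (Zou and Yuan, 2008). A convex loss needs no pilot fit and combines easily with a sparsity penalty. Since the error density is unknown, a loss is usually recommended by a guarantee that holds for all densities.

The best known guarantee is that Wilcoxon regression has efficiency at least $108/125=86.4\%$ relative to least squares (Hodges and Lehmann, 1956). It motivates the high-dimensional rank regression of Wang et al. (2020). Normal scores raise the figure to 100% (Chernoff and Savage, 1958), but their efficiency relative to Wilcoxon scores can approach $\pi/6\approx52.4\%$ (Hodges and Lehmann, 1961). Zhou, Wang and Zou (2024) introduced convoluted rank regression (CRR), whose loss is nearly quadratic for small pairwise differences and linear for large ones. Their aim was to join the speed of least squares to the statistical properties of rank regression.

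The CRR loss is neither a sum over observations nor a linear function of the ordered residuals. It therefore raises a question that the classical theory does not cover. Among *all* convex losses, is there one that is always as efficient as both least squares and Wilcoxon regression? If not, how close can one come?

Earlier comparisons stay within narrower classes. Gastwirth (1966) studied maximin efficiency among rank tests. Gastwirth (1970) and Hallin, Swan and Verdebout (2014) bounded the relative efficiency of two given rank procedures. Another line of work estimates the loss from the data (Bickel, 1982; Feng et al., 2024; Tu et al., 2026; Compton and Schramm, 2026). Such procedures do not solve one convex problem fixed in advance, and our upper bounds do not apply to them.

We answer the question exactly. The main step shows that a convex loss can have a uniform guarantee against a rank estimator only by containing a fixed multiple of that estimator's score. This reduces an optimization over all convex losses to a variational problem, which we solve explicitly.

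Section 2 defines the guarantees and the optimal losses. Section 3 states the theorems, and Section 4 covers computation and numerical values. All proofs are in the appendix.

# 2 Convex Losses and Rank Losses

## 2.1 Notation and definitions

Consider $y_i=\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i$, $i=1,\dots,n$, with i.i.d. errors independent of the covariates. The error density belongs to the class $\mathcal F$ of absolutely continuous densities with finite Fisher information $I(f)=\int\psi_f^2f$, where $\psi_f=-f'/f$. Let $\sigma_f^2\le\infty$ be the variance, $Q_f$ the quantile function, and $J_f=f\circ Q_f$. Then $J_f$ vanishes at 0 and 1, $J_f'=-\psi_f\circ Q_f$, and $\mathrm dQ_f\ge\mathrm du/J_f$.

Let $\mathcal F_2\subset\mathcal F$ contain the densities with mean zero and finite variance. Let $\mathcal F_+\subset\mathcal F_2$ contain those with $J_f>0$ on $(0,1)$, for which $Q_f'=1/J_f$. Conversely, any absolutely continuous $J$ that is positive on $(0,1)$, vanishes at both ends and has $J'\in L^2$ defines a member of $\mathcal F$, up to location.

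Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $L_0^2$ for its mean-zero subspace. A *score* is a nondecreasing element of $L_0^2$. For $h\in L_0^2$ put $W_h(u)=\int_u^1h$. Fubini's theorem gives, for every score $\phi$,

$$\langle\phi,h\rangle=\int W_h\,\mathrm d\phi,\qquad\text{in particular}\qquad\langle\phi,\psi_f\circ Q_f\rangle=\int J_f\,\mathrm d\phi. \tag{2.1}$$

Thus two nonzero scores have a positive inner product.

A *convex loss* is a sequence $D=(D_n)$ of convex functions $D_n:\mathbb R^n\to\mathbb R$ that are unchanged when the coordinates are permuted or shifted by a common constant. The estimator minimizes $D_n(\mathbf y-\mathbf X\beta)$. All the fixed losses mentioned above qualify once intercepts are minimized out, including CRR with any deterministic bandwidth sequence.

We measure efficiency with one standard normal covariate. Let $\Delta_n$ be the supremum of $|\hat\beta-\beta^*|$ over all minimizers, with $\Delta_n=\infty$ if there is none. The *efficacy* $e(D,f)$ is the reciprocal of the asymptotic mean squared error:

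$$1/e(D,f)=\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E(n\Delta_n^2\wedge K).$$

Asymptotic normality is not assumed.

## 2.2 Rank losses and efficiency guarantees

The rank loss with score $\phi$ is

$$D_\phi(\mathbf r)=\frac1n\sum_{i=1}^n\phi\Big(\frac i{n+1}\Big)(r_{(i)}-\bar r),\qquad r_{(1)}\le\dots\le r_{(n)}.$$

For a unit score ($\|\phi\|=1$), put $e_\phi(f)=(\int J_f\,\mathrm d\phi)^2$. We use the following classical result (Jaeckel, 1972; Heiler and Willers, 1988). Suppose $f\in\mathcal F$, $e_\phi(f)>0$, and the covariates are i.i.d. of fixed dimension with nonsingular covariance $\Sigma$. Then the minimizers of $D_\phi$ differ by $o_p(n^{-1/2})$ and

$$\sqrt n(\hat\beta-\beta^*)\to\mathrm N\big(0,\Sigma^{-1}/e_\phi(f)\big). \tag{2.2}$$

Hence $e(D_\phi,f)=e_\phi(f)$. Least squares has efficacy $\sigma_f^{-2}$.

The *guarantees* of a convex loss against least squares and against a unit score $\omega$ are

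$$a(D)=\inf_{f\in\mathcal F_2}\sigma_f^2\,e(D,f),\qquad\gamma(D,\omega)=\inf_{f\in\mathcal F:\,e_\omega(f)>0}\frac{e(D,f)}{e_\omega(f)}.$$

For the Wilcoxon score $\omega_W(u)=\sqrt{12}(u-1/2)$ we write $b(D)=\gamma(D,\omega_W)$. By (2.2), the guarantees of a rank loss hold for all the designs just described. Our impossibility results hold already for one normal covariate.

## 2.3 The frontier losses

For $\theta>0$ and $x\ge0$, define

$$\Lambda(x)=\int_0^\infty t^{\theta-1}e^{-xt-t^2/2}\,\mathrm dt,\qquad q(x)=e^{-x^2/2}\Lambda(x)^2,\qquad\xi=-q'/q.$$

Let $k$ be the positive root of

$$\xi(k)-k\xi'(k)=k^3/6, \tag{2.3}$$

which exists and is unique by Section A.4. Put $\alpha=\xi'(k)+k^2/4$. Define an odd function $\chi$ and an even density $f_\theta$ by

$$\chi(x)=\begin{cases}\alpha x-x^3/12,&0\le x\le k,\\ \xi(x),&x>k,\end{cases}\qquad Zf_\theta(x)=\begin{cases}\alpha-x^2/4,&0\le x\le k,\\ \xi'(k)\,q(x)/q(k),&x>k,\end{cases}$$

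where $Z$ is the normalizing constant. With $\sigma^2=\int x^2f_\theta$ and $N^2=\int\chi^2f_\theta$, set

$$\phi_\theta=\frac{\chi\circ Q_{f_\theta}}N,\qquad a_\theta=\frac{\sigma^6}{N^2},\qquad b_\theta=\frac{Z^2}{12N^2}. \tag{2.4}$$

The unit score $\phi_\theta$ is linear on the central ranks and grows like the normal score in the tails. At the endpoints we set $\phi_0=\Phi^{-1}$ with $(a_0,b_0)=(1,\pi/6)$, and $\phi_\infty=\omega_W$ with $(a_\infty,b_\infty)=(108/125,1)$.

# 3 Efficiency Theory for Convex Losses

## 3.1 Attainable efficacies

A convex loss may behave like different rank losses at different error densities. The first theorem describes exactly how much freedom it has.

**Theorem 1.** *Let $\mathcal G\subset\mathcal F_2$ be countable and let $e:\mathcal G\to(0,\infty)$. A convex loss with $e(D,f)\ge e(f)$ for all $f\in\mathcal G$ exists if and only if there are unit scores $\phi_f$ and a total preorder $\preceq$ on $\mathcal G$ such that, for every $f\in\mathcal G$,*

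$$\int J_f\,\mathrm d\phi_f\ge\sqrt{e(f)}\qquad\text{and}\qquad\langle\phi_f,Q_f-Q_{\tilde f}\rangle\ge0\ \text{ for all }\tilde f\preceq f. \tag{3.1}$$

*The condition remains necessary when $\mathcal G$ is uncountable.*

When $e(f)=e(D,f)$, we call the $\phi_f$ *implied scores* of $D$. The second condition in (3.1) is a revealed preference condition, and our construction of the loss follows Afriat (1967).

**Remark 1.** *No convex loss attains the information bound at two distinct densities $f_1,f_2\in\mathcal F_+$ of equal entropy, such as a normal and a suitably scaled logistic. Otherwise $\phi_{f_j}\propto\psi_{f_j}\circ Q_{f_j}$ for $j=1,2$. Equal entropy means $\int\log(J_{f_1}/J_{f_2})=0$, so Jensen's inequality gives*

$$\langle\psi_{f_1}\circ Q_{f_1},Q_{f_1}-Q_{f_2}\rangle=1-\int J_{f_1}/J_{f_2}<0.$$

*The same holds with the indices exchanged, contradicting (3.1).*

## 3.2 Rank losses form a complete class

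The freedom to change scores is of no help for guarantees over all densities.

**Theorem 2.** *Let $D$ be a convex loss.*

*(i) If $\gamma=\gamma(D,\omega)>0$ for a unit score $\omega$, then $\phi_f-\sqrt\gamma\,\omega$ is nondecreasing for every $f\in\mathcal F_+$.*

*(ii) There is a single unit score $\phi$ such that $a(D_\phi)\ge a(D)$ and $\gamma(D_\phi,\omega)\ge\gamma(D,\omega)$ for all unit scores $\omega$.*

*(iii) If $e(D,f)\ge e_\omega(f)$ for all $f\in\mathcal F$, then equality holds for all $f\in\mathcal F_+$.*

Applied to least squares, part (ii) recovers the Chernoff–Savage conclusion that some rank estimator is never less efficient. Part (iii) shows that the improvement cannot be repeated. A convex loss that beats Wilcoxon regression at one density in $\mathcal F_+$ must lose to it at another density.

**Remark 2.** *By (i), guarantees $\gamma_1,\dots,\gamma_m$ against unit scores $\omega_1,\dots,\omega_m$ are jointly attainable exactly when the score with $\mathrm d\phi=\max_j\sqrt{\gamma_j}\,\mathrm d\omega_j$ has $\|\phi\|\le1$. For instance, the best common guarantee against Wilcoxon and median regression is $2-\sqrt3\approx26.8\%$.*

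## 3.3 The exact frontier

**Theorem 3.** *A convex loss with $a(D)\ge a$ and $b(D)\ge b$ exists if and only if $a\le a_\theta$ and $b\le b_\theta$ for some $\theta\in[0,\infty]$. In that case $D_{\phi_\theta}$ is such a loss. Moreover, $a_{\theta^*}=b_{\theta^*}$ for some $\theta^*\in(0,\infty)$, and this common value $c^*$ satisfies*

$$\max_{D}\ \inf_{f\in\mathcal F}\ \frac{e(D,f)}{\max\{\sigma_f^{-2},\,12(\int f^2)^2\}}=c^*,$$

*where the maximum is over all convex losses.*

Numerically $c^*\approx0.935$. The worst-case shortfall of 13.6% for Wilcoxon regression can therefore be cut to about 6.5%, and no further.

**Remark 3.** *For the Epanechnikov CRR loss $L_h$ with fixed bandwidth, the usual U-statistic expansion gives the efficacy*

$$\{\mathbb EL_h''(\varepsilon_1-\varepsilon_2)\}^2\big/\operatorname{Var}\,\mathbb E\{L_h'(\varepsilon_1-\varepsilon_2)\mid\varepsilon_1\}.$$

*For bounded errors, this is asymptotic to the least squares efficacy as the error scale shrinks, and to the Wilcoxon efficacy as it grows. Hence $a(D)\le108/125$ and $b(D)=0$. Smoothing can help at particular densities, but a fixed bandwidth inherits the worst case of each method.*

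## 3.4 Sparse regression in high dimensions

Let $\beta^*\in\mathbb R^p$ have support $\mathbb A$ of size $s$. An estimator has the strong oracle property for $D$ if, with probability tending to one, it minimizes $D$ over vectors supported on $\mathbb A$. Taking $s=1$ and a normal active covariate shows that the upper bounds above govern this oracle, whatever the penalty. Conversely, the frontier losses can be used in high dimensions.

**Theorem 4.** *Let the $\mathbf x_i$ be i.i.d. with mean zero, sub-Gaussian norm at most $M$, and $\lambda_{\min}(\Sigma)\ge\rho$, for constants $M,\rho>0$. Fix $f\in\mathcal F$ and $\theta\in[0,\infty]$, and suppose $p\to\infty$ and $s\log p=o(n)$. Let $\tilde\beta$ minimize*

$$D_{\phi_\theta}(\mathbf y-\mathbf X\beta)+\lambda_0\|\beta\|_1,\qquad\lambda_0=c_0\sqrt{\log p/n},$$

*where $c_0$ is a sufficiently large constant depending only on $M$. Then $\|\tilde\beta-\beta^*\|_2=O_p(\sqrt{s\log p/n})$. If $\sqrt{s\log p/n}\ll\tau_n\le\min_{j\in\mathbb A}|\beta_j^*|/2$, then refitting $D_{\phi_\theta}$ on $\{j:|\tilde\beta_j|>\tau_n\}$ has the strong oracle property.*

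The penalty level does not depend on the errors, and no error moments are needed. When $s$ and the law of the active covariates are fixed, (2.2) gives the refitted estimator the guarantees $(a_\theta,b_\theta)$.

# 4 Computation and Numerical Values

The scores are computed once for each $n$. The loss and a subgradient then require one sort of the residuals. The loss is piecewise linear, so the $\ell_1$-penalized problem is a linear program. We make no claim that it can be solved as fast as CRR.

Once (2.3) is solved, the constants in (2.4) need only the tail mass $T=Z\int_k^\infty f_\theta$. Put $P=(1-2\theta)T+\xi'(k)k^3/12$. Integration by parts with (A.5) and (A.6) gives

$$\frac Z2=\xi(k)+T,\qquad\frac{Z\sigma^2}2=\alpha^2k-\frac{\alpha k^3}6+\frac{k^5}{80}+P,\qquad\frac{ZN^2}2=\frac{\xi(k)^3}3+\xi(k)\xi'(k)+P.$$

For example, $\theta=0.4$ gives $k=1.5361$, $\xi(k)=1.9147$, $\xi'(k)=0.8532$ and $T=0.3775$.

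Table 1: Rounded values on the frontier. No proof depends on them.

| $\theta$ | 0 | 0.25 | 0.4 | $\theta^*\approx0.42$ | 1 | $\infty$ |
|---|---|---|---|---|---|---|
| $a_\theta$ (against least squares) | 1 | 0.954 | 0.937 | **0.935** | 0.902 | 0.864 |
| $b_\theta$ (against Wilcoxon) | 0.524 | 0.895 | 0.932 | **0.935** | 0.978 | 1 |

The balanced score $\phi_{\theta^*}$ is linear on roughly the central 84% of the ranks.

# Appendix: Technical Proofs

## A.1 Proof of Theorem 1: necessity

Fix $f\in\mathcal G$ and write $\psi=\psi_f$. Let $\mathbf g(\mathbf r)$ be the subgradient of $D_n$ at $\mathbf r$ with smallest norm. Define

$$\rho_n(\mathbf r)=\frac{\sum_ig_i(\mathbf r)\psi(r_i)}{\sqrt n\,\|\mathbf g(\mathbf r)\|_2},$$

with $\rho_n=0$ when $\mathbf g=0$.

Fix $t>0$, put $\tau=t/\sqrt n$, and let $\mathsf n$ be the standard normal density. The pairs $(x_i,\varepsilon_i-\tau x_i)$ and $(x_i-\tau\psi(\varepsilon_i),\varepsilon_i)$ have densities $\mathsf n(x)f(r+\tau x)$ and $\mathsf n(x+\tau\psi(r))f(r)$. Since $I(f)<\infty$, the square root of each equals

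$$\sqrt{\mathsf n(x)f(r)}\,\{1-\tau x\psi(r)/2\}+o(\tau)\quad\text{in }L^2.$$

Their squared Hellinger distance is $o(1/n)$, so the two $n$-sample laws differ by $o(1)$ in total variation.

The number $S(\tau)=-\mathbf x^{\mathrm T}\mathbf g(\boldsymbol\varepsilon-\tau\mathbf x)$ is a subgradient of the objective at $\beta^*+\tau$. By convexity, the three events

$$\{S(\tau)<0\},\qquad\{S(-\tau)>0\},\qquad\{\mathbf g(\boldsymbol\varepsilon-\tau\mathbf x)=0\}$$

are disjoint, and each implies $\Delta_n\ge\tau$. Apply the total variation approximation and condition on $\boldsymbol\varepsilon$. Up to $o(1)$, each of the first two events has probability $\mathbb E[\Phi(-t\rho_n(\boldsymbol\varepsilon));\mathbf g(\boldsymbol\varepsilon)\ne0]$, and the third has probability $\mathrm P(\mathbf g(\boldsymbol\varepsilon)=0)$. Therefore

$$\mathrm P(\sqrt n\Delta_n\ge t)\ge2\,\mathbb E\Phi(-t\rho_n(\boldsymbol\varepsilon))-o(1). \tag{A.1}$$

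Let $0<c<\sqrt{e(f)}$. If $\mathrm P(\rho_n>c)\to0$ along a subsequence, then (A.1) and Fatou's lemma give $1/e(D,f)\ge1/c^2$, a contradiction. Hence $\liminf_n\mathrm P(\rho_n>c)>0$.

Identify vectors with step functions on $n$ equal subintervals of $(0,1)$. For uniform order statistics and $h\in L^2$, the vector $(h(U_{(i)}))_i$ converges to $h$ in $L^2$, in probability. This is clear for $h$ continuous on $[0,1]$. It extends by approximation, since the expected squared norm is $\|h\|^2$.

We can thus choose deterministic, strictly increasing vectors $\mathbf r_n^f$ with

$$\mathbf r_n^f\to Q_f,\qquad\psi(\mathbf r_n^f)\to\psi\circ Q_f\quad\text{in }L^2,\qquad\liminf_n\rho_n(\mathbf r_n^f)\ge\sqrt{e(f)}.$$

Shift invariance gives $\sum_ig_i(\mathbf r_n^f)=0$. The subgradient inequality for a transposition gives $(g_i-g_j)(r_i-r_j)\ge0$. So for large $n$, normalizing $\mathbf g(\mathbf r_n^f)$ yields a unit score $\phi_n^f$.

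Fix one nonprincipal ultrafilter on the integers, and let $\phi_f$ be the weak limit of $\phi_n^f$ along it. This is a score of norm at most one, and $\langle\phi_f,\psi\circ Q_f\rangle\ge\sqrt{e(f)}$. Write $\tilde f\preceq f$ if $\{n:D_n(\mathbf r_n^{\tilde f})\le D_n(\mathbf r_n^f)\}$ belongs to the ultrafilter. This is a total preorder. For such $n$, the subgradient inequality gives $\langle\phi_n^f,\mathbf r_n^f-\mathbf r_n^{\tilde f}\rangle\ge0$. Passing to the limit and normalizing $\phi_f$ proves (3.1). ∎

## A.2 Proof of Theorem 1: sufficiency

First take a finite family $f_1\preceq\dots\preceq f_m$, with quantile functions $Q_j$ and scores $\phi_j$. We begin by making the order inequalities strict.

Let $i$ be the largest index for which some score $\zeta$ satisfies $\langle\zeta,Q_i\rangle>\langle\zeta,Q_l\rangle$ for all $l<i$. The index 1 qualifies. By maximality of $i$, every score attains its largest inner product with $Q_1,\dots,Q_m$ at an index at most $i$. In particular, $Q_i$ is a maximizer for $\phi_i$.

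The $Q_l$ are distinct scores. Adding a small generic positive combination of them to $\zeta$ makes the numbers $\langle\zeta,Q_l\rangle$ distinct. Then $Q_i$ is the unique maximizer for $\zeta$, and hence for $\phi_i+\delta\zeta$ with any $\delta>0$. Replace $\phi_i$ by this score, normalized. Move $f_i$ to the last position and repeat with the other densities. At an arbitrarily small cost in efficacy, we obtain $\langle\phi_j,Q_j-Q_l\rangle>0$ for all $l<j$.

Now define $\ell_j(Q)=c_j+\lambda_j\langle\phi_j,Q-Q_j\rangle$ successively. Choose $c_j>\max_{l<j}\ell_l(Q_j)$, and then $\lambda_j>0$ so large that $\ell_j(Q_l)<c_l$ for all $l<j$. At $Q_j$, the function $\ell_j$ strictly exceeds all the others. Put

$$D_n(\mathbf r)=\max_j\big\{c_j+\lambda_j\big(D_{\phi_j}(\mathbf r)-\langle\phi_j,Q_j\rangle\big)\big\}.$$

Under $f_j$, $D_{\phi_l}(\boldsymbol\varepsilon)\to\langle\phi_l,Q_j\rangle$ in probability, and each term has an $O_p(1)$ Lipschitz constant in $\beta$. With probability tending to one, only term $j$ is active on a fixed neighborhood of $\beta^*$. By (2.2) and convexity, $D_n$ and $D_{\phi_j}$ then have the same minimizers, again with probability tending to one. So $\sqrt n\Delta_n$ converges in law to $|\mathrm N(0,1/e_{\phi_j}(f_j))|$.

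Finally, enumerate $\mathcal G$. Construct $D^{(m)}$ for its first $m$ members, or all of them if there are fewer, losing at most a fraction $1/(m+1)$ of each efficacy. Take $D_n=D_n^{(m(n))}$, where $m(n)\to\infty$ so slowly that these limit laws hold within Kolmogorov distance $1/m(n)$. Then $e(D,f)\ge e(f)$ on $\mathcal G$. ∎

## A.3 Proof of Theorem 2

**Part (i).** Put $\nu=\sqrt\gamma\,\mathrm d\omega$. The implied scores on $\mathcal F_+$ satisfy $\int J_f\,\mathrm d\phi_f\ge\int J_f\,\mathrm d\nu>0$. Fix $f_0\in\mathcal F_+$, write $Q_0=Q_{f_0}$ and $J_0=J_{f_0}$, and define

$$\mathcal C=\{\text{scores }g:\langle g,Q_f\rangle\le1\text{ for all }f\preceq f_0\},\qquad G(Q)=\sup_{g\in\mathcal C}\langle g,Q\rangle.$$

The set $\mathcal C$ is closed and convex. By (3.1) it contains $g_0=\phi_{f_0}/\langle\phi_{f_0},Q_0\rangle$, so $G$ is positive on nonzero scores. We call $g\in\mathcal C$ a *maximizer at $Q$* if $\langle g,Q\rangle=G(Q)$.

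For $g\in\mathcal C$, the function $W_g$ is nonnegative and concave, and $\int W_g\,\mathrm dQ_0\le1$. These functions are therefore uniformly bounded, and uniformly Lipschitz on compact subsets of $(0,1)$. It follows that

$$\sup_{g\in\mathcal C}|\langle g,Q^{(m)}-Q\rangle|\to0 \tag{A.2}$$

whenever the measures $\mathrm dQ^{(m)}-\mathrm dQ$ have bounded total variation, are supported in one compact subset of $(0,1)$, and tend weakly to zero.

*Step 1. If $f\in\mathcal F_+$ and $G(Q_f)<\infty$, then some maximizer $g$ at $Q_f$ satisfies*

$$\int J_f\,\mathrm dg\ge\|g\|\int J_f\,\mathrm d\nu. \tag{A.3}$$

The claim is invariant under rescaling $f$, so assume $G(Q_f)=1$. For $t>1$ we have $G(tQ_f)>1$, so the density with quantile function $tQ_f$ lies strictly above $f_0$ in the preorder. Its implied score $\phi^{(t)}$ therefore satisfies

$$\langle\phi^{(t)},Q_{\tilde f}\rangle\le t\langle\phi^{(t)},Q_f\rangle\quad\text{for all }\tilde f\preceq f_0,\qquad\int J_f\,\mathrm d\phi^{(t)}\ge\int J_f\,\mathrm d\nu.$$

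A weak limit point $\phi$ as $t\downarrow1$ is nonzero and has norm at most one. Take $g=\phi/\langle\phi,Q_f\rangle$.

*Step 2. The maximizer is unique for a dense set of perturbations of $f_0$.*

For $\eta\in C^1[0,1]$ of norm less than $1/2$, let $f_\eta\in\mathcal F_+$ have $J_{f_\eta}=J_0/(1+\eta)$, and write $Q_\eta$ for its quantile function. The map

$$\eta\mapsto G(Q_\eta)=\sup_{g\in\mathcal C}\int W_g(1+\eta)\,\mathrm dQ_0$$

is convex and 1-Lipschitz. Mazur's theorem states that a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set (Phelps, 1993). At such an $\eta$, every maximizer $g$ gives the same derivative $h\mapsto\int W_gh\,\mathrm dQ_0$. This determines $W_g$, and hence $g$.

*Step 3. At such an $\eta$, the maximizer $g$ satisfies $\mathrm dg\ge\|g\|\nu$.*

Write $Q=Q_\eta$ and $J=J_{f_\eta}$. We squeeze a short range of quantiles into a narrow spike and apply the guarantee there. For an interval $B=[v,v+w]\subset(0,1)$, let $Q_B$ equal $Q$ off $B$ and the average of $Q$ on $B$. Put $H=W_{Q-Q_B}$. Then $H$ vanishes off the interior of $B$ and satisfies $-H''=1/J$ on $B$. In particular $H\ge0$.

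Suppose $\int H\,\mathrm d\nu>0$. For large $\lambda$, define a density in $\mathcal F_+$ by

$$J_\lambda=J+\lambda H\quad\text{on }B,\qquad1/J_\lambda=1/J+\pi_\lambda\quad\text{off }B.$$

Here $\pi_\lambda\ge0$ consists of two smooth bumps, supported outside $B$ and within $1/\lambda$ of its endpoints. Their masses equal the corresponding jumps of $Q_B$. The quantile functions $Q_\lambda$ converge to $Q_B$ in the sense required for (A.2), and $\lambda H\le J_\lambda\le J+\lambda H$.

Step 1 supplies maximizers $g_\lambda$ at $Q_\lambda$. Since $\int J\,\mathrm dg_\lambda\le\|g_\lambda\|\sqrt{I(f_\eta)}$, inequality (A.3) gives

$$\int H\,\mathrm dg_\lambda\ge\|g_\lambda\|\Big(\int H\,\mathrm d\nu-\frac{\sqrt{I(f_\eta)}}\lambda\Big).$$

The left side equals $\langle g_\lambda,Q-Q_B\rangle\le G(Q)$, so $\|g_\lambda\|$ stays bounded. By (A.2), a weak limit point $g_B$ is a maximizer at $Q_B$. It satisfies $\int H\,\mathrm dg_B\ge\|g_B\|\int H\,\mathrm d\nu$. Adding $\langle g,Q\rangle\ge\langle g_B,Q\rangle$ and $\langle g_B,Q_B\rangle\ge\langle g,Q_B\rangle$ now yields

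$$\int H\,\mathrm dg\ge\int H\,\mathrm dg_B\ge\|g_B\|\int H\,\mathrm d\nu. \tag{A.4}$$

As $w\to0$, we have $\|g_B\|\ge\|g\|-o(1)$ uniformly for $v$ in compact sets. Otherwise some sequence $g_B$ would have a weak limit of norm less than $\|g\|$. By (A.2) that limit would be a maximizer at $Q$, contradicting uniqueness.

Let $\kappa_{v,w}(u)=(u-v)(v+w-u)1_B(u)$. The function $H$ lies between $\kappa_{v,w}/(2\max_BJ)$ and $\kappa_{v,w}/(2\min_BJ)$. So (A.4) gives

$$\int\kappa_{v,w}\,\mathrm dg\ge(1-o(1))\|g\|\int\kappa_{v,w}\,\mathrm d\nu,$$

locally uniformly in $v$. This holds trivially when $\int H\,\mathrm d\nu=0$. Multiply by $6w^{-3}h(v)$, where $h\ge0$ is continuous with compact support in $(0,1)$, and integrate over $v$. Letting $w\to0$ gives $\int h\,\mathrm dg\ge\|g\|\int h\,\mathrm d\nu$, as claimed.

*Step 4. Return to $f_0$.*

The set $\mathcal C'=\{g\in\mathcal C:\mathrm dg\ge\|g\|\nu\}$ is closed and convex. It is bounded, because its members satisfy $1\ge\langle g,Q_0\rangle\ge\|g\|\sqrt\gamma\langle\omega,Q_0\rangle$. Since $g_0$ is a maximizer at $Q_0$, Step 3 gives

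$$\langle g_0,Q_\eta-Q_0\rangle\le\sup_{g\in\mathcal C'}\langle g,Q_\eta-Q_0\rangle$$

for a dense set of small $\eta$.

The map $\eta\mapsto Q_\eta-Q_0$ extends to a bounded linear map from $C^1[0,1]$ to $L_0^2$. Its range is dense: any $h$ orthogonal to it has $\int W_h\eta\,\mathrm dQ_0=0$ for all compactly supported $\eta$, so $h=0$. By homogeneity and continuity, $\langle g_0,h\rangle\le\sup_{g\in\mathcal C'}\langle g,h\rangle$ for all $h\in L_0^2$. The separation theorem gives $g_0\in\mathcal C'$, that is, $\mathrm d\phi_{f_0}\ge\nu$.

**Part (ii).** There is nothing to prove if all guarantees are zero. Otherwise $e(D,f)>0$ on $\mathcal F_+$, so implied scores exist there. Let $\mathcal S$ be the set of scores $\phi$ with $\|\phi\|\le1$ such that $\phi-\sqrt{\gamma(D,\omega)}\,\omega$ is nondecreasing for every unit score $\omega$. This set is convex and weakly compact, and by (i) it contains every $\phi_f$. With $\mathcal Y=\{f\in\mathcal F_+:\sigma_f\le1\}$, it follows that

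$$\inf_{f\in\mathcal Y}\max_{\phi\in\mathcal S}\int J_f\,\mathrm d\phi\ge\sqrt{a(D)}.$$

The payoff is linear and weakly continuous in $\phi$. For $f_1,f_2\in\mathcal Y$ and $0<t<1$, the quantile function $tQ_{f_1}+(1-t)Q_{f_2}$ defines some $f\in\mathcal Y$ with

$$J_f=\{t/J_{f_1}+(1-t)/J_{f_2}\}^{-1}\le tJ_{f_1}+(1-t)J_{f_2}.$$

These are the hypotheses of the minimax theorem of Fan (1953), so the infimum and maximum can be exchanged. We obtain one $\phi\in\mathcal S$ with $\sigma_f\int J_f\,\mathrm d\phi\ge\sqrt{a(D)}$ on $\mathcal F_+$.

For $f\in\mathcal F_2$, apply this bound to the density defined by $J_f(u)+\delta u(1-u)$, whose variance is at most $\sigma_f^2$, and let $\delta\to0$. Membership in $\mathcal S$ gives all the guarantees against rank losses. Finally $\phi\ne0$, and normalizing it preserves these bounds.

**Part (iii).** By (i), $\phi_f=\omega+\zeta$ for a score $\zeta$. Then $1=1+2\langle\omega,\zeta\rangle+\|\zeta\|^2$ forces $\zeta=0$. Now (3.1) gives $e(D,f)\le e_\omega(f)$. ∎

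## A.4 Proof of Theorem 3

We verify a saddle point in the manner of Huber (1964). The density $f_\theta$ joins the parabola of Hodges and Lehmann (1956) to squared parabolic cylinder tails. Such tails also arise when Fisher information is minimized under a variance bound (Shevlyakov and Vilchevski, 2002).

*Step 1. The tail function.* Let $m=-\Lambda'/\Lambda$, so that $\xi=x+2m$. Then $m>0$ and $-m'>0$ are the mean and variance of the density proportional to the integrand of $\Lambda$. Integration by parts gives $\Lambda''=\theta\Lambda+x\Lambda'$. Hence

$$\theta=-m'+xm+m^2,\qquad\xi'=1-2\theta+\frac{\xi^2-x^2}2,\qquad\xi''=\xi\xi'-x. \tag{A.5}$$

Thus $\xi'$ is bounded and $(\xi'q)'=-xq$. Since $y/\xi(y)$ is increasing,

$$\xi'(x)q(x)=\int_x^\infty yq(y)\,\mathrm dy\ge\frac x{\xi(x)}\int_x^\infty\xi q=\frac{xq(x)}{\xi(x)}.$$

It follows that $0<\xi'<1$, $\xi\xi'\ge x$ and $\xi''\ge0$. The left side of (2.3) is therefore nonincreasing, and it is positive at zero. So $k$ exists, is unique, and is continuous in $\theta$. Equation (2.3) makes $\chi$ continuously differentiable, and $f_\theta\in\mathcal F_+$.

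*Step 2. Three relations.* Write $f=f_\theta$, $Q=Q_f$, $J=J_f$, $\phi=\chi\circ Q=N\phi_\theta$ and $W=W_\phi$. Then

$$J^2\phi'=W_Q, \tag{A.6}$$

$$\phi'\ge Z,\quad\text{with equality where }|Q|\le k, \tag{A.7}$$

$$W\ge J,\quad\text{with equality where }|Q|\ge k. \tag{A.8}$$

By symmetry it suffices to check these at $x=Q(u)\ge0$.

Relation (A.6) says that $\chi'(x)f(x)=\int_x^\infty yf(y)\,\mathrm dy$. This holds for $x\ge k$ by Step 1. It extends to $[0,k]$, where $(\chi'f)'=2\chi'\chi''/Z=-xf$.

For (A.7), note that $\phi'=\chi'/f$ equals $Z$ on $[0,k]$. It increases afterwards, because $\xi'$ increases and $q$ decreases.

For (A.8), the difference $\int_x^\infty\chi f-f(x)$ vanishes for $x\ge k$. On $[0,k]$ its derivative is $(x/2-\chi\chi')/Z$. This is nonpositive, because $\chi\chi'/x$ decreases to $\xi(k)\xi'(k)/k\ge1$.

From (2.1) and (A.6) we also have

$$\int J\phi'=\int W_Q\,\mathrm dQ=\sigma^2,\qquad\int W\phi'=N^2.$$

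*Step 3. Attainment.* By (A.7), $\phi_\theta'\ge Z/N=\sqrt{12b_\theta}$, so $b(D_{\phi_\theta})\ge b_\theta$. For least squares we adapt the argument of Gastwirth and Wolff (1968). For any $\tilde f\in\mathcal F_2$, the Cauchy–Schwarz inequality and (A.6) give

$$\sigma^4=\Big(\int J\phi'\Big)^2\le\int J_{\tilde f}\,\phi'\cdot\int\frac{W_Q}{J_{\tilde f}}\le\langle Q,Q_{\tilde f}\rangle\int J_{\tilde f}\,\phi'\le\sigma\sigma_{\tilde f}\int J_{\tilde f}\,\phi'.$$

Hence $a(D_{\phi_\theta})\ge\sigma^6/N^2=a_\theta$. The cases $\theta=0$ and $\theta=\infty$ are the classical bounds quoted in Section 1.

*Step 4. Optimality.* Let $D$ be any convex loss with $b(D)\ge b_\theta$, and let $\zeta$ be its implied score at $f_\theta$. Theorem 2(i) gives $\mathrm d\zeta\ge(Z/N)\,\mathrm du$. By (A.7) and (A.8),

$$Z\int(W-J)=\int(W-J)\phi'=N^2-\sigma^2.$$

Consequently

$$\sqrt{e(D,f_\theta)}\le\int J\,\mathrm d\zeta=\langle\phi,\zeta\rangle-\int(W-J)\,\mathrm d\zeta\le N-\frac{N^2-\sigma^2}N=\frac{\sigma^2}N.$$

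Thus $a(D)\le\sigma^2e(D,f_\theta)\le a_\theta$.

*Step 5. The whole curve.* For $x\ge k$ we have $Zf(x)\le e^{-(x^2-k^2)/2}$ and $\chi(x)\le\chi(k)+x-k$. Dominated convergence shows that $(a_\theta,b_\theta)$ is continuous on $(0,\infty)$.

As $\theta\to0$, (A.5) gives $m\le\sqrt\theta$ and $|m'|\le\theta$. Hence $k\to0$, $\chi(x)\to x$ and $Zf(x)\to e^{-x^2/2}$. So $(a_\theta,b_\theta)\to(1,\pi/6)$.

As $\theta\to\infty$, the bounds $-m'<1/2$ and $m(k)\le k^3/12$, together with (A.5), force $k\to\infty$. The tails become negligible and $\alpha=k^2/4+O(1)$. Therefore

$$Z\sim k^3/3,\qquad\sigma^2\sim k^2/5,\qquad N^2\sim k^6/108,$$

and $(a_\theta,b_\theta)\to(108/125,1)$.

Theorem 1 implies $e(D,f)\le I(f)$ on $\mathcal F_2$. The normal and logistic densities then give $a(D)\le1$ and $b(D)\le1$. This settles the case $b(D)\le\pi/6$. If $\pi/6<b(D)<1$, apply Step 4 with $b_\theta=b(D)$. If $b(D)=1$, apply Step 4 and let $\theta\to\infty$.

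Finally, $a_\theta-b_\theta$ changes sign, which gives $\theta^*$. The infimum in the theorem equals $\min\{a(D),b(D)\}$, and Steps 3 and 4 show that its maximum is $c^*$. ∎

## A.5 Proof of Theorem 4

We follow the rank Lasso argument of Wang et al. (2020). Let $\mathbf g$ be the gradient of $D_{\phi_\theta}$ at $\boldsymbol\varepsilon$. It is independent of $\mathbf X$, and $n\|\mathbf g\|_2^2\to1$. A union bound gives $\|\mathbf X^{\mathrm T}\mathbf g\|_\infty\le\lambda_0/2$ with probability tending to one. On this event, convexity places $\tilde\beta-\beta^*$ in the cone $\|\delta_{\mathbb A^c}\|_1\le3\|\delta_{\mathbb A}\|_1$.

Since $\phi_\theta-\sqrt{b_\theta}\,\omega_W$ is a score, its rank loss is convex. Hence

$$D_{\phi_\theta}(\boldsymbol\varepsilon-\mathbf X\delta)-D_{\phi_\theta}(\boldsymbol\varepsilon)+\mathbf g^{\mathrm T}\mathbf X\delta\ge c\,U(\delta)$$

for a constant $c>0$. Here $U(\delta)$ is the average over pairs $i\ne j$ of

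$$|\varsigma-\mathbf z^{\mathrm T}\delta|-|\varsigma|+\operatorname{sgn}(\varsigma)\,\mathbf z^{\mathrm T}\delta,\qquad\varsigma=\varepsilon_i-\varepsilon_j,\quad\mathbf z=\mathbf x_i-\mathbf x_j.$$

The density of $\varsigma$ is continuous and positive at zero. With the Paley–Zygmund inequality, this gives $\mathbb EU(\delta)\ge c_1\mathbb E\{(\mathbf z^{\mathrm T}\delta)^2\wedge1\}\ge c_2\|\delta\|_2^2$ for $\|\delta\|_2\le1$.

Put $r_n=\sqrt{s\log p/n}$. Write $U$ as an average of means over disjoint pairs, and apply symmetrization and contraction. This gives

$$\mathbb E\sup_{\|\delta\|_1\le4\sqrt s\,t}|U(\delta)-\mathbb EU(\delta)|\le Ctr_n.$$

Take $t=Kr_n$ with $K$ a large constant. By Markov's inequality, with probability at least $1-K^{-1/2}-o(1)$, the penalized objective exceeds its value at $\beta^*$ by at least $cc_2t^2-C'\sqrt K\,tr_n>0$ for all $\delta$ in the cone with $\|\delta\|_2=t$. Convexity gives $\|\tilde\beta-\beta^*\|_2<Kr_n$, which proves the rate.

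Since $r_n\ll\tau_n\le\min_{j\in\mathbb A}|\beta_j^*|/2$, thresholding selects $\mathbb A$ with probability tending to one. ∎
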